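\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{\LARGE \bf Necessity of the Negative Imaginary, Circle and Popov Conditions for a Class of Multivariable Systems with a Pole at the Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a stable linear plant under integral control, with memoryless sector bounded nonlinearities ahead of the integrators. The classical sufficient conditions for stability of this loop are shown to be necessary when the sectors extend down to zero gain, each nonlinearity acts on at least three channels, and the DC gain is of one of two types. If the DC gain is nonsingular and block irreducible, the scaled circle criterion is exact. For unbounded sectors, it says that the scaled plant, written in positive feedback, is negative imaginary with a negative definite DC gain. If the plant is block irreducible and its DC gain is block diagonal with a positive definite symmetric part, the Popov criterion is exact for gradient nonlinearities. The block conditions are void for a single nonlinearity. The plant order and the number of nonlinearities are arbitrary. When a test fails, a time-invariant nonlinearity with an exponentially growing solution is constructed. Examples show that one or two channels are not enough.
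\end{abstract}

\section{Introduction}

Integral action is the usual means of removing steady-state errors in positioning systems and other multivariable plants. The integrator gain is often scheduled, or depends nonlinearly on the error. A similar loop arises when a damped structure with free motion is held in place by nonlinear springs. In both cases, a linear system with a pole at the origin is connected to an uncertain memoryless element, and one would like to know exactly which linear systems tolerate this.

Negative imaginary (NI) systems theory \cite{lanzon2008} gives a partial answer. Mabrok, Kallapur, Petersen and Lanzon \cite{mabrok2011} considered a strictly NI system $G_2(s)$ with $G_2(0)<0$. They proved, under a nonsingularity condition, that it is stable in positive feedback with every strictly proper NI system, including those with a simple pole at the origin. They proposed this as a basis for integral control. Double poles were treated in \cite{mabrok2014,lanzon2017}. Khong, Zhao and Lanzon \cite{khong2023} showed that the hypotheses on $G_2(s)$ are necessary for stability against this whole class. Their destabilizing systems are dynamic and are tuned to a frequency at which the NI inequality fails. Their result therefore does not say what is necessary when the controller is just an integrator with an uncertain gain.

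That question is the multivariable form of the indirect control problem of Lur'e \cite{lure1944,aizerman1964}. The circle and Popov criteria \cite{popov1961} give sufficient conditions; see \cite{fliegner2006} for integral control, and \cite{carrasco2017,shi2026} for absolute stability of NI systems. In general these conditions are not necessary. Pyatnitskii \cite{pyatnitskii1973} showed this for the Popov criterion, and Rump \cite{rump2001} showed that the circle criterion can be conservative by an arbitrarily large factor. The O'Shea--Zames--Falb test can also fail for stable loops \cite{kharitenko2026}. The exact criteria of \cite{molchanov1989} for time-varying gains involve Lyapunov functions of unbounded complexity.

General necessity theorems for frequency domain tests have been obtained by enlarging the problem. One can replace the sector inequality by an integral constraint \cite{yakubovich1973,megretski1993}, admit nonlinearities with memory \cite{guiver2022}, or admit complex gains \cite{hinrichsen2005}. The result closest to ours is that of Kharitenko and Scherer \cite{kharitenko2022}. They keep the nonlinearity memoryless, and prove that the discrete-time O'Shea--Zames--Falb test is exact for the family of lifted plants $G\otimes I_d$, with $d$ arbitrary.

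We show that, when there is a pole at the origin, exactness can hold for the given plant and for real, memoryless, time-invariant nonlinearities. We consider a stable plant with an integrator in each channel, and any number of nonlinearities in sectors $(0,k_i)$. Each nonlinearity acts on at least three channels and need not be monotone.
\begin{enumerate}
\item If the DC gain is nonsingular and block irreducible, the scaled circle criterion is necessary and sufficient (Theorem \ref{thm:circle}). For unbounded sectors, this is a converse to the integral control application of \cite{mabrok2011}, up to block scaling and strictness.
\item If the plant is block irreducible and its DC gain is block diagonal with a positive definite symmetric part, the Popov criterion is necessary and sufficient when any prescribed subset of the nonlinearities are gradients (Theorem \ref{thm:popov}).
\item Both statements are false for one or two channels (Theorem \ref{thm:sharp}).
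\end{enumerate}
The threshold of three channels depends neither on the plant order nor on the number of nonlinearities, and the plant need not consist of identical copies of a smaller system.

The reason is that an integrator can hold a large offset with zero input. A sinusoid occupies only a plane, so in three dimensions the offset can be orthogonal to it. A small input along the offset then turns a sector inequality that holds on average into one that holds at every instant. Gradient nonlinearities require a longer construction, since the trajectory must also be consistent with a single-valued potential.

Section \ref{sec:prelim} defines the problem and collects the lemmas. Section \ref{sec:main} contains the theorems, Section \ref{sec:ex} gives the examples, and Section \ref{sec:concl} lists the cases left open.

\section{Preliminaries}
\label{sec:prelim}

We write $\He X=(X+X^*)/2$. The systems considered are real rational and proper, and have no pole in $\re s\ge0$ except possibly a simple pole at the origin. For such systems, the definitions in \cite{mabrok2011,anderson1973} reduce to the following.

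\begin{definition}
$G(s)$ is NI if $j(G(j\omega)-G(j\omega)^*)\ge0$ for all $\omega>0$. It is positive real (PR) if $\He G(j\omega)\ge0$ for all $\omega>0$ and its residue at the origin is symmetric and positive semidefinite.
\end{definition}

\subsection{The feedback loop}

Let $P(s)$ be a stable $m\times m$ plant with a minimal realization $(A_p,B_p,C_p,D_p)$ and state $x_p$. Vectors are partitioned into $N$ blocks of sizes $m_1,\dots,m_N$. The loop is
\begin{equation}\label{eq:loop}
y=P(s)u,\qquad \dot u=-w,\qquad w_i=\varphi_i(y_i).
\end{equation}
Put $G(s)=P(s)/s$ and $R=P(0)$. With $x=(x_p,u)$, we write the linear part as $\dot x=Ax-Bw$, $y_i=C_ix$. The matrix $R$ will always be nonsingular, so this realization is minimal. A block matrix $(M_{ih})$ is \emph{irreducible} if the graph with an edge $i\to h$ whenever $M_{ih}\not\equiv0$ is strongly connected. For $N=1$ this always holds.

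Fix bounds $k_i\in(0,\infty]$ and a set $\mathcal I\subset\{1,\dots,N\}$. Define $\mathcal K=\diag(k_i^{-1}I_{m_i})$ and
\[
\sigma_i(w_i,y_i)=w_i^Ty_i-|w_i|^2/k_i .
\]

\begin{definition}
A nonlinearity is \emph{admissible} if:
\begin{enumerate}
\item each $\varphi_i$ is globally Lipschitz and $\varphi_i(0)=0$;
\item $\sigma_i(\varphi_i(y_i),y_i)\ge\varepsilon|y_i|^2$ for some $\varepsilon>0$ and all $y_i$;
\item $\varphi_i=\nabla F_i$ with $F_i(0)=0$ for each $i\in\mathcal I$.
\end{enumerate}
The loop is \emph{absolutely stable} if for each admissible nonlinearity there is a $c$ such that all solutions satisfy $|x(t)|\le c|x(0)|$ for $t\ge0$. An \emph{admissible gain} is a law $w_i=K_i(t)y_i$, where $K_i(t)$ is continuous and symmetric, with eigenvalues in a fixed compact subinterval of $(0,k_i)$.
\end{definition}

\begin{definition}
The \emph{Popov condition} holds if there are real matrices $T=\diag(\tau_iI_{m_i})\ge0$ and $Q=\diag(q_iI_{m_i})$, not both zero, with $q_i=0$ for $i\notin\mathcal I$, such that
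\begin{equation}\label{eq:popov}
\He\big[T\mathcal K+(T+j\omega Q)G(j\omega)\big]\ge0\quad\forall\,\omega>0 .
\end{equation}
\end{definition}

The choice $Q=0$ gives the scaled circle criterion. The choice $T=0$, $Q=I$ says that $G(s)$ is NI.

For $w=\re(ve^{j\omega t})$ and $y=-\re(G(j\omega)ve^{j\omega t})$, let $\bar a_i(\omega,v)$ and $\bar b_i(\omega,v)$ be the mean values of $\sigma_i$ and $w_i^T\dot y_i$. Then \eqref{eq:popov} is equivalent to
\begin{equation}\label{eq:means}
\sum_i(\tau_i\bar a_i+q_i\bar b_i)\le0\quad\forall\,\omega>0,\ v\in\C^m .
\end{equation}

The results on the Popov condition use the following hypothesis. For $N=1$ it only requires $R+R^T>0$.

\begin{assumption}\label{as:dc}
$R=\diag(R_1,\dots,R_N)$ and $R_i+R_i^T>0$ for all $i$.
\end{assumption}

The next lemma is Popov's theorem. We include a proof because \eqref{eq:popov} is nonstrict and $T$ may be singular. The null space argument is adapted from \cite{mabrok2011}.

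\begin{lemma}\label{lem:suff}
Suppose that Assumption \ref{as:dc} and the Popov condition hold and that $P(s)$ is irreducible. Then the loop is absolutely stable. If $T>0$, each admissible loop is globally exponentially stable.
\end{lemma}

\begin{proof}
If $\tau_i=q_i=0$, the $i$th diagonal block in \eqref{eq:popov} vanishes, and hence $(\tau_h+j\omega q_h)G_{hi}(j\omega)=0$ for all $h$. Irreducibility therefore gives $(\tau_i,q_i)\ne0$ for every $i$. If $\tau_i=0$, letting $\omega\to0$ in that diagonal block gives $q_i>0$.

We use the Kalman--Yakubovich--Popov (KYP) lemma in the following form \cite{willems1971}. Let $(A,B)$ be controllable. Let $f(x,w)$ be a real quadratic form whose Hermitian extension is nonnegative whenever $j\omega x=Ax-Bw$ and $j\omega$ is not an eigenvalue of $A$. Then $x^TX(Ax-Bw)\le f(x,w)$ for some symmetric $X$. Taking $f=-\sum(\tau_i\sigma_i+q_iw_i^T\dot y_i)$, we obtain
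\begin{equation}\label{eq:V}
V=\tfrac12x^TXx+\sum_{i\in\mathcal I}q_iF_i(y_i),\qquad \dot V\le-\sum_i\tau_i\sigma_i .
\end{equation}

Consider linear laws $w_i=g_iy_i$ with $0<g_i<k_i$. Let $A_g$ be the closed-loop matrix, and let $X_g=X+\sum q_ig_iC_i^TC_i$. Then
\[
A_g^TX_g+X_gA_g\le-2\sum_i\tau_ig_i(1-g_i/k_i)C_i^TC_i .
\]
Hence $\ker X_g$ is $A_g$-invariant and lies in $\ker C_i$ whenever $\tau_i>0$.

Let $g^0=(\varepsilon,\dots,\varepsilon)$ with $\varepsilon$ small. The $m$ small eigenvalues of $A_{g^0}$ are those of $-\varepsilon R$ up to $o(\varepsilon)$. Thus $A_g$ is Hurwitz and $X_g\ge0$ for $g$ near $g^0$. If $x\in\ker X_{g^0}$, the affine function $g\mapsto x^TX_gx$ has a local minimum at $g^0$, so $q_iC_ix=0$. Thus $C_ix=0$ for all $i$, and observability gives $X_{g^0}>0$.

For a given admissible nonlinearity, choose $\varepsilon$ small and $\bar g_i<k_i$ with $\varepsilon|y_i|^2\le2F_i\le\bar g_i|y_i|^2$. Increase $g_i$ from $\varepsilon$ to $\bar g_i$ for those $i$ with $q_i<0$. These have $\tau_i>0$, so a null vector of $X_g$ along this path would be a null vector of $X_{g^0}$. The final $X_g$ is therefore positive definite, and $2V\ge x^TX_gx$. Since $V$ also has a quadratic upper bound, absolute stability follows.

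If $T>0$, then \eqref{eq:V} gives $\int_t^\infty(|y|^2+|w|^2)\le c|x(t)|^2$. Observability gives a bound of the same form for $\int_t^\infty|x|^2$. Together with stability, this implies exponential decay.
\end{proof}

\subsection{From a trajectory to a nonlinearity}

As in \cite{kharitenko2022}, we shall first construct a trajectory and then fit a nonlinearity to it. The trajectory will satisfy
\begin{equation}\label{eq:grow}
(x,w,y)(t+t_*)=\Lambda\,(x,w,y)(t),\quad t_*>0,\ \Lambda>1 .
\end{equation}
The following lemma concerns one block, whose index is omitted.

\begin{lemma}\label{lem:interp}
Let $w,y$ be smooth functions on $\R$ which satisfy \eqref{eq:grow} and $\sigma(w,y)>0$, and let $y$ be an injective immersion.
\begin{enumerate}
\item There is a $\varphi$ with the first two properties of admissibility, smooth away from $0$, such that $w(t)=\varphi(y(t))$.
\item Suppose also that $F^0$ is positively homogeneous of degree two and smooth away from $0$, that $\sigma(\nabla F^0(z),z)>0$ for $z\ne0$, and that $\frac{d}{dt}F^0(y)=w^T\dot y$. Then $\varphi$ can be taken to be a gradient.
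\end{enumerate}
\end{lemma}

\begin{proof}
The quotient of the punctured space by $z\mapsto\Lambda z$ is compact, and $\Gamma=y(\R)$ projects to an embedded closed curve in it. We construct $\varphi$ with $\varphi(\Lambda z)=\Lambda\varphi(z)$. By compactness, smoothness and $\sigma(\varphi(z),z)>0$ for $z\neq0$ then imply the required uniform bounds.

Regard $w$ as a function on $\Gamma$. Near $\Gamma$, let $q(z)$ be the nearest point of $\Gamma$, and put $\varrho=|z-q|/|q|$. Let $\chi(\varrho)\in[0,1]$ be smooth, equal to $1$ near $0$ and equal to $0$ for $\varrho\ge\eta$. Since $\sigma$ is concave in its first argument, $\varphi=\chi\,w(q)+(1-\chi)gz$ proves 1), where $0<g<k$ and $\eta$ is small.

For 2), the field $n=w-\nabla F^0$ is normal to $\Gamma$. Hence $h(z)=n(q)^T(z-q)$ satisfies $\nabla h=n$ on $\Gamma$, and $h=O(\varrho|z|^2)$. In a fixed thin tube around $\Gamma$, both $\nabla F^0$ and $\nabla F^0+\nabla h$ satisfy $\sigma\ge c|z|^2$ with $c>0$. Since $1/\varrho$ is not integrable at $0$, we may also require $|\varrho\chi'(\varrho)|\le\eta$. Then $F=F^0+\chi h$ satisfies
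\[
\nabla F=(1-\chi)\nabla F^0+\chi(\nabla F^0+\nabla h)+O(\eta|z|).
\]
Take $\varphi=\nabla F$ with $\eta$ small.
\end{proof}

\subsection{Fast and slow motions}

We need to join fast oscillations by very slow motions, and it is convenient to allow the speed to be zero at first. Let $d(s)$ be the characteristic polynomial of $A_p$, normalized so that $d(0)=1$, and let $M(s)=d(s)P(s)$.

\begin{definition}
A \emph{profile} is a pair of smooth functions $\alpha(r)\ge0$ and $\xi(r)\in\R^m$. With $'=d/dr$ and $D=\alpha\,d/dr$, its signals are
\begin{gather*}
u=d(D)\xi,\qquad y=M(D)\xi,\qquad w=-Du,\\
a_i=-y_i^Tu_i'-\alpha|u_i'|^2/k_i,\qquad b_i=w_i^Ty_i' .
\end{gather*}
\end{definition}

Where $\alpha>0$, define time by $\dot r=\alpha(r)$. Then $D=d/dt$, and $(u,y,w)$ is a trajectory of the linear part of \eqref{eq:loop}. Its state $x_p$ is obtained by applying the polynomial matrix $d(s)(sI-A_p)^{-1}B_p$ to $\xi$. Moreover,
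\[
a_i\,dr=\sigma_i\,dt,\qquad b_i\,dr=w_i^T\dot y_i\,dt .
\]
On an interval where $\alpha=0$, we have $u=\xi$, $y=R\xi$ and $b_i=0$.

Let $E=E_1\times\dots\times E_N$, where $E_i\subset\R^{m_i}$ is a two-dimensional subspace, and let $\Pi$ be the orthogonal projection onto $E$. Suppose that $v$ has its real and imaginary parts in $E$. We call $(\omega,v,E)$ \emph{regular} if $\Pi P(j\omega)|_E$ is invertible and each block of $\Pi G(j\omega)v$ has linearly independent real and imaginary parts. Under Assumption \ref{as:dc}, $\Pi R|_E$ is invertible. Hence any triple becomes regular after an arbitrarily small change of $\omega$ and then of $v$.

Let $\mathcal S=\{i:R_i=R_i^T\}$. The next lemma replaces a sinusoid by a curve without self-intersections that carries nearly the same averages.

\begin{lemma}\label{lem:spiral}
Let Assumption \ref{as:dc} hold and let $(\omega,v,E)$ be regular. For each $i$, let $p_i\perp E_i$ be a unit vector, let $\pi_i$ be the orthogonal projection onto $p_i^\perp$, and let $0\ne f_i\perp p_i$. There is a sequence of profiles on $\R$, indexed by $n$, and there are numbers $t_n\to\infty$, such that:
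\begin{enumerate}
\item $\alpha>0$ exactly on $(-1,1)$, and $\xi(r)=rf$ for large $|r|$;
\item $u_i\perp p_i$, and $\pi_iy_i$ is an embedding of $\R$ in $p_i^\perp$;
\item the integrals $\hat a_i$ and $\hat b_i$ of $a_i$ and $b_i$ over $[-r_0,r_0]$ are independent of $r_0$ when $r_0$ is large;
\item $\hat a_i/t_n\to\bar a_i(\omega,v)$ for $i\in\mathcal S$, and $\hat b_i/t_n\to\bar b_i(\omega,v)$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first work on $[-2,2]$. Let $e(s)$ and $L(s)$ be the determinant and the adjugate of $\Pi M(s)|_E$. Then $e(0)e(j\omega)\ne0$. Choose $\kappa>0$ so that $e$ has no zero with $0<\re s\le2\kappa$.

Take smooth functions $\chi_0,\chi_1$ with values in $[0,1]$. Let $\chi_0$ be positive exactly on $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $\chi_1$ be supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. For $\mu>0$, put
\begin{gather*}
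h_n=\chi_0(r)(r^2+n^{-2}),\qquad \alpha=\mu h_n,\\
\zeta(r)=\exp\Big(\frac{\kappa r}{\mu}+j\omega\int_0^r\frac{\chi_1}{\alpha}\Big),\\
z=-\Pi G(j\omega)v,\qquad \xi=\re[L(D)z\zeta].
\end{gather*}
The integrand is taken to be zero off the support of $\chi_1$. Then $u\in E$ and $\Pi y=\re[z\,e(D)\zeta]$.

We have $D\zeta=S\zeta$, where $S=\kappa h_n+j\omega\chi_1$. Thus, for every polynomial $g$,
\begin{equation}\label{eq:wkb}
g(D)\zeta=\zeta\cdot g\big(S+\mu h_n\tfrac{d}{dr}\big)1 .
\end{equation}
All derivatives of $S$ and $h_n$ are bounded uniformly in $n$ and $\mu$. For $1\le n\le\infty$, the only imaginary values that $S$ can take are $0$ and $j\omega$. By compactness, $|e(S)|$ is uniformly bounded away from zero. By \eqref{eq:wkb}, $e(D)\zeta=\zeta\,(e(S)+O(\mu))$, where the error is measured in $C^1$ and is uniform in $n$. Therefore
\[
\big(\log|e(D)\zeta|\big)'=\kappa/\mu+O(1)>0
\]
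for a small $\mu$, which we now fix. Thus $e(D)\zeta$ embeds $[-2,2]$ in $\C$. By regularity, $c\mapsto\re(z_ic)$ is injective on $\C$. Hence $(\Pi y)_i$ is an embedding, and so is $\pi_iy_i$.

Fix a small $\varrho>0$. For $\varrho\le|r|\le2$, the functions $a_i$ and $b_i$ are bounded uniformly in $n$. For $|r|\le\varrho$, we have $\zeta=e^{\kappa r/\mu}e^{j\omega t}$, and \eqref{eq:wkb} gives $g(D)\zeta=\zeta\,(g(j\omega)+O(h_n))$. Since $-j\omega\,d(j\omega)L(j\omega)z=e(j\omega)v$, the signals $w,y,\dot y$ there differ by $O(\varrho+n^{-2})$ from those of the sinusoid with amplitude $e(j\omega)v$. The time spent in $|r|\le\varrho$ is $\pi n/\mu+O(1)$ as $n\to\infty$. Put $t_n=\pi n|e(j\omega)|^2/\mu$. Letting $n\to\infty$ and then $\varrho\to0$ gives
\[
\frac1{t_n}\int_{-2}^2(a_i,b_i)\,dr\to(\bar a_i,\bar b_i).
\]

It remains to extend the profile. In a Euclidean space of dimension at least two, any two embeddings of a compact interval differ by a compactly supported diffeomorphism \cite[Ch.~8, Thm.~3.1]{hirsch1976}. The map $\tilde R_i=\pi_iR_i|_{p_i^\perp}$ is invertible. Hence $\pi_iy_i$ extends to an embedding $\eta_i$ of $\R$ in $p_i^\perp$ which equals $r\tilde R_if_i$ for large $|r|$. Put $\alpha=0$ and $\xi_i=\tilde R_i^{-1}\eta_i$ for $|r|\ge1$. This agrees with the previous definition on $1\le|r|\le2$, and gives 1) and 2).

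For large $|r|$, $b_i=0$ and $a_i=-rf_i^TR_if_i$ is odd, which gives 3). The extension does not contribute to $\hat b_i$. If $i\in\mathcal S$, then $a_i=-\frac12(u_i^TR_iu_i)'$ for $|r|\ge2$. The extension then contributes $\frac12[u_i^TR_iu_i]_{-2}^{2}$ to $\hat a_i$, which is bounded in $n$. This proves 4).
\end{proof}

The last lemma will be used to adjust the offset during a fast motion.

\begin{lemma}\label{lem:inv}
Let $\alpha\ge0$ be smooth on $\R$ and positive exactly on a bounded open interval $U$. For every smooth scalar $\psi$ and every $\eta>0$, there is a smooth $\lambda$ which equals $\psi$ outside $U$ and satisfies $|(d(D)\lambda)'-\psi'|<\eta$.
\end{lemma}

\begin{proof}
The smooth function $\psi-d(D)\psi$ vanishes outside $U$. It can therefore be approximated in $C^1$ by a smooth $\psi_1$ with compact support in $U$. The time variable maps $U$ onto $\R$. Solve $d(d/dt)\lambda_1=\psi_1$ with $\lambda_1=0$ for large negative $t$. As $d$ is Hurwitz, $\lambda_1$ and its time derivatives are $O(e^{-ct})$ for some $c>0$.

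Cut $\lambda_1$ off smoothly on $[t_0,t_0+1]$. This changes $(d(D)\lambda_1)'$ only for $t\ge t_0$, and by $O(e^{-ct}/\alpha)$. Since $\frac{d}{dt}\log\alpha=\alpha'\to0$, the change tends to zero uniformly as $t_0\to\infty$. Let $\lambda$ be the sum of $\psi$ and the truncated $\lambda_1$.
\end{proof}

\section{Main results}
\label{sec:main}

We begin with nonlinearities that need not be gradients. Here a fixed offset suffices. In both proofs, the passage from a failed multiplier test to finitely many sinusoids is the standard separation argument; compare \cite{yakubovich1973,megretski1993}.

\begin{theorem}\label{thm:circle}
Suppose that $m_i\ge3$ for all $i$, that $\mathcal I=\emptyset$, and that $R$ is nonsingular and irreducible. The following are equivalent.
\begin{enumerate}
\item For each admissible nonlinearity, all solutions are bounded for $t\geq0$.
\item For each admissible periodic gain, all solutions are bounded for $t\geq0$.
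\item The loop is globally exponentially stable for each admissible nonlinearity and each admissible gain.
\item $T(\mathcal K+G(s))$ is PR for some $T=\diag(\tau_iI_{m_i})>0$.
\end{enumerate}
If all $k_i=\infty$, then 4) says that $G_2(s)=-TP(s)$ is NI and $G_2(0)<0$ for some such $T$.
\end{theorem}

\begin{proof}
If 4) holds, the PR lemma \cite{anderson1973} gives \eqref{eq:V} with $Q=0$ and $X>0$. Then 3) follows as in Lemma \ref{lem:suff}. Clearly 3) implies 1) and 2). The last statement follows from $\He(TG)=\frac{j}{2\omega}(G_2-G_2^*)$. We now assume 1) or 2) and prove 4).

\emph{Step 1: A multiplier for each offset.}
Let $p=(p_1,\dots,p_N)$ consist of unit vectors, and put $E(p)=\prod_ip_i^\perp$. We claim that there is a $T(p)=\diag(\tau_iI_{m_i})\ge0$ of unit trace such that
\begin{equation}\label{eq:local}
\re v^*T(p)(\mathcal K+G(j\omega))v\ge0
\end{equation}
for all $\omega>0$ and all $v\in E(p)+jE(p)$.

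If not, the convex cone generated by the corresponding vectors $\bar a(\omega,v)$ meets the open positive orthant. Thus finitely many of them have a strictly positive sum. We may take their frequencies to be distinct and rational. Adding the sinusoids gives a periodic trajectory $(w^0,y^0)$ with $w^0_i\perp p_i$, on which $\sigma_i^0(t)=\sigma_i(w_i^0,y_i^0)$ has mean $\bar\sigma_i>0$ for all $i$. Put
\[
w_i=\epsilon w_i^0+\epsilon^2\big(\bar\sigma_i-\sigma_i^0(t)\big)p_i .
\]
This signal has zero mean. Let $u$ be the primitive of $-w$ with mean $R^{-1}p$. The periodic output is $y=p+\epsilon y^0+O(\epsilon^2)$, so
\[
\sigma_i(w_i(t),y_i(t))=\epsilon^2\bar\sigma_i+O(\epsilon^3)>0
\]
for all $t$ when $\epsilon$ is small. Let $t_*$ be a large multiple of the period, and replace $u$ by $e^{\nu t}u$ with $\nu>0$ small. We obtain a trajectory which satisfies \eqref{eq:grow} and still has $\sigma_i>0$.

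For small $\eta>0$, the gain
\[
K_i(t)=\frac{w_iw_i^T}{w_i^Ty_i}+\eta\Big(I-\frac{y_iy_i^T}{|y_i|^2}\Big)
\]
is periodic and admissible, and $K_iy_i=w_i$. Hence 2) fails.

Next, put $s_0=\nu+2\pi j/t_*$. Since $s_0$ is small, $P(s_0)$ is invertible. By changing $u$, we can add $\re(ce^{s_0t})$ to $y$ for any small $c\in\C^m$, while preserving \eqref{eq:grow} and $\sigma_i>0$. For fixed $t\ne\tilde t$, the equation $y_i(t)=y_i(\tilde t)$ imposes $m_i\ge3$ independent real affine conditions on $c$. So does $\dot y_i(t)=0$. There are at most two free time parameters. By Sard's theorem, every $y_i$ is an injective immersion for almost all $c$. Lemma \ref{lem:interp} shows that 1) fails as well. This proves the claim.

\emph{Step 2: The multiplier is independent of the offset.}
Multiply \eqref{eq:local} by $\omega$ and let $\omega\to0$. A purely imaginary positive semidefinite matrix is zero, so $T(p)R$ is symmetric as a bilinear form on $E(p)$. That is,
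\begin{equation}\label{eq:sym}
\tau_i\,z_i^TR_{ih}z_h=\tau_h\,z_h^TR_{hi}z_i\quad(z_i\perp p_i,\ z_h\perp p_h).
\end{equation}
Call a pair $(p,\tilde p)$ good if, whenever $i\ne h$ and $R_{ih}\ne0$, there are $z_i\perp p_i,\tilde p_i$ and $z_h\perp p_h,\tilde p_h$ with $z_i^TR_{ih}z_h\ne0$. Since $m_i,m_h\ge3$, each such requirement is met by some pair in which $p_i,\tilde p_i$ are independent and $p_h,\tilde p_h$ are independent. It therefore fails only within a proper algebraic subset, and almost every pair is good.

For a good pair, \eqref{eq:sym} shows that $\tau_i>0$ implies $\tau_h>0$ along each edge of the graph of $R$. It also shows that $\tau_h/\tau_i$ is the same for $p$ and $\tilde p$. Irreducibility gives $T(p)=T(\tilde p)>0$. By Fubini's theorem, one matrix $T>0$ satisfies \eqref{eq:local} for almost every $p$, and by continuity for every $p$.

Every $v\in\C^m$ belongs to $E(p)+jE(p)$ for some $p$. Hence $\He T(\mathcal K+G(j\omega))\ge0$ for $\omega>0$, and $TR$ is symmetric. If $TR$ had a negative eigenvalue, the law $w=\varepsilon Ty$ would be destabilizing for small $\varepsilon$. Thus $TR>0$, which proves 4).
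\end{proof}

We now allow gradient nonlinearities. The offset must then travel between different oscillations, and the work done in these oscillations must cancel. The following theorem is the principal result.

\begin{theorem}\label{thm:popov}
Suppose that $m_i\ge3$ for all $i$, that Assumption \ref{as:dc} holds, and that $P(s)$ is irreducible. Then, for any $\mathcal I$ and any bounds $k_i$, the loop \eqref{eq:loop} is absolutely stable if and only if the Popov condition holds. If the condition fails, there is an admissible nonlinearity, with each $\varphi_i$ smooth away from $0$, for which a nonzero solution satisfies \eqref{eq:grow}.
\end{theorem}

\begin{proof}
Sufficiency is Lemma \ref{lem:suff}. Suppose that the Popov condition fails.

\emph{Step 1: Choice of the oscillations.}
Consider the vectors $\big((\bar a_i)_{i\le N},(\bar b_i)_{i\in\mathcal I}\big)$ for all $(\omega,v)$, together with the negatives of the first $N$ coordinate vectors. By \eqref{eq:means}, they lie in no closed half-space whose boundary contains $0$. They therefore span the whole space with nonnegative coefficients. Finitely many pairs $(\omega_l,v^l)$ suffice for this, and the spanning property persists under small perturbations.

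Choose planes $E_i^l$ which contain the real and imaginary parts of $v_i^l$, and unit vectors $p_i^l\perp E_i^l$. After small rotations, the points $p_i^1,p_i^2,\dots$ are distinct for each $i$. After a further perturbation, each $(\omega_l,v^l,E^l)$ is regular.

\emph{Step 2: A closed path for the offset.}
Put $H_i=R_i^{-1}$ and fix distinct points $\phi_l\in\R/\mathbb Z$. We construct smooth closed curves $\gamma_i(\phi)=\rho_i(\phi)\theta_i(\phi)$ with $\rho_i>0$, such that:
\begin{itemize}
\item $\theta_i$ embeds $\R/\mathbb Z$ in the unit sphere, and $\theta_i(\phi_l)=p_i^l$;
\item $g_i=-\gamma_i^TH_i\gamma_i'$ is nonnegative and vanishes near each $\phi_l$;
\item $g_i\equiv0$ if and only if $i\in\mathcal S$.
\end{itemize}
Primes on these functions denote $d/d\phi$. Put $\mathcal E_i=\gamma_i^TH_i\gamma_i>0$, and define the one-form $\Omega_i=\theta^TH_i\,d\theta/(\theta^TH_i\theta)$ on the sphere. Then
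\[
g_i=-\mathcal E_i\big[(\log\rho_i)'+\Omega_i(\theta_i')\big].
\]

If $i\in\mathcal S$, take any embedded closed curve through the points in the required order. This is possible on a sphere of dimension at least two. Choose $\rho_i$ so that $\mathcal E_i\equiv1$. Then $g_i\equiv0$.

If $i\notin\mathcal S$, take a plane on which the skew part of $H_i$ is nonzero. The integral of $\Omega_i$ over its great circle is nonzero. As the sphere is simply connected, $\Omega_i$ is not closed. Hence some small oriented circle, bounding a disc that avoids the $p_i^l$, has a negative integral. Join this circle to the $p_i^l$ by disjoint arcs in the required order, and pull it out along the arcs in thin fingers. The contributions of the two sides of each finger nearly cancel. This gives an embedded $\theta_i$ with $\oint\Omega_i<0$. Now let $-(\log\rho_i)'-\Omega_i(\theta_i')$ be a nonnegative bump function with integral $-\oint\Omega_i$, supported away from the $\phi_l$. This defines a periodic $\rho_i$ with the required properties.

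\emph{Step 3: Choice of the amplitudes.}
The vector $f_i^l=H_i\gamma_i'(\phi_l)$ is nonzero and orthogonal to $p_i^l$. Apply Lemma \ref{lem:spiral} to each $l$, with $n$ large, to obtain profiles $(\alpha^l,\xi^l)$. The vectors $\big((\hat a_i^l)_{i\in\mathcal S},(\hat b_i^l)_{i\in\mathcal I}\big)$ inherit the spanning property of Step 1 in these coordinates.

The rescaling $(\alpha,\xi)\mapsto(\beta\alpha(r/\beta),\beta\xi(r/\beta))$ preserves $f$ and property 2) of Lemma \ref{lem:spiral}. It multiplies $\hat a$ and $\hat b$ by $\beta^2$. A finite set that spans with nonnegative coefficients satisfies a linear relation with strictly positive coefficients. After rescaling, we may therefore assume that
\begin{equation}\label{eq:balance}
\sum_l\hat a_i^l>0\ \ (i\in\mathcal S),\qquad \sum_l\hat b_i^l=0\ \ (i\in\mathcal I).
\end{equation}
The vectors $(\hat b_i^l)_{i\in\mathcal I}$ span $\R^{\mathcal I}$. By further rescalings near $\beta=1$, we make the profiles depend smoothly on a parameter $z$ in a small ball $\mathcal Z=\{|z|\le z_0\}\subset\R^{\mathcal I}$, so that $\sum_l\hat b_i^l=z_i$. If $\mathcal I$ is empty, there is no parameter.

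Fix $r_0$ so that $\alpha^l=0$ and $\xi^l=rf^l$ for $|r|\ge r_0-1$, for all $l$ and $z$.

\emph{Step 4: A closed profile with $a_i>0$.}
For small $\epsilon>0$, we work on the circle $\R/\epsilon^{-1}\mathbb Z$. Put $r_l=r-\phi_l/\epsilon$, and call $|r_l|\le r_0$ the $l$th window. Define $\alpha=\sum_l\alpha^l(r_l)$ and
\begin{align*}
\xi_i(r)={}&\big(1+\epsilon^2\lambda_i(r)\big)H_i\gamma_i(\epsilon r)\\
&+\epsilon\sum_l\big(\xi_i^l(r_l)-r_lf_i^l\big),
\end{align*}
where each summand is supported in its window. The smooth scalar functions $\lambda_i$ are chosen below. They will be independent of $z$ and bounded in $C^1$ uniformly in $\epsilon$. On each window they will be fixed functions of $r_l$.

Outside the windows, $b_i=0$ and
\begin{equation}\label{eq:out}
a_i=\epsilon(1+\epsilon^2\lambda_i)^2g_i-\epsilon^2(1+\epsilon^2\lambda_i)\lambda_i'\,\mathcal E_i ,
\end{equation}
with $g_i$ and $\mathcal E_i$ evaluated at $\epsilon r$.

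On the $l$th window, evaluate $\gamma_i$, its derivatives and $\mathcal E_i$ at $\phi_l$. Taylor expansion gives
\[
\xi_i=H_i\gamma_i+\epsilon\xi_i^l+\epsilon^2H_i\big(\tfrac12r_l^2\gamma_i''+\lambda_i\gamma_i\big)+O(\epsilon^3)
\]
with all derivatives, uniformly in $z$. Hence $y_i=\gamma_i+\epsilon y_i^l+O(\epsilon^2)$. Since $u_i^l\perp\gamma_i$, the first order term of $a_i$ vanishes, and
\begin{align}
a_i&=\epsilon^2\big[h_i^l-\mathcal E_i\,(d(D)\lambda_i)'\big]+O(\epsilon^3),\label{eq:in}\\
b_i&=\epsilon^2b_i^l+O(\epsilon^3),\label{eq:work}
\end{align}
where
\[
h_i^l=a_i^l-\tfrac12\big(d(D)r_l^2\big)'\,\gamma_i^TH_i\gamma_i'' .
\]
The integral of $h_i^l$ over the window is $\hat a_i^l$. Near the ends of the window, $h_i^l=r_l\,g_i'(\phi_l)=0$.

Take $z=0$, and apply Lemma \ref{lem:inv} with $\psi'=h_i^l/\mathcal E_i-2\eta$. This defines $\lambda_i$ on the window up to an additive constant. The bracket in \eqref{eq:in} is positive, $\lambda_i'=-2\eta$ near the ends, and the increment of $\lambda_i$ across the window is $\hat a_i^l/\mathcal E_i-4r_0\eta$.

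If $i\in\mathcal S$, then $\mathcal E_i=1$. By \eqref{eq:balance}, these increments have a positive sum when $\eta$ is small. We can therefore choose the constants, and complete $\lambda_i$ to a periodic function, with $\lambda_i'<0$ outside the windows. If $i\notin\mathcal S$, choose a closed arc on which $g_i>0$. Keep $\lambda_i'<0$ outside the windows and off this arc, and close $\lambda_i$ up on the arc with a bounded derivative. There, the first term of \eqref{eq:out} dominates.

Shrink $\mathcal Z$ so that the bracket in \eqref{eq:in} stays positive. Then $a_i>0$ on the whole circle, for all $z\in\mathcal Z$ and all small $\epsilon$.

Put $\vartheta_i=y_i/|y_i|$. There are positive constants $c_1,c_2$, independent of $\epsilon$ and $z$, such that
\begin{gather}
c_1\le|y_i|\le c_2,\qquad |y_i'|+|w_i|\le c_2\epsilon,\label{eq:size}\\
|\vartheta_i(r)-\vartheta_i(\tilde r)|\ge c_1\epsilon\operatorname{dist}(r,\tilde r).\label{eq:chord}
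\end{gather}
The bounds \eqref{eq:size} follow directly from the formulas. For \eqref{eq:chord}, note that $\vartheta_i(r)-\theta_i(\epsilon r)$ is zero outside the windows and is $O(\epsilon)$ everywhere. As $\theta_i$ is an embedding, \eqref{eq:chord} holds if both points are outside the windows, or if their distance exceeds a large constant $r_1$. In the remaining case, both points satisfy $|r_l|\le r_0+r_1$ for some $l$. On this interval,
\[
(\vartheta_i-p_i^l)/\epsilon\to\pi_i^ly_i^l/|\gamma_i(\phi_l)|
\]
in $C^1$, uniformly in $z$. The limit is an embedding by Lemma \ref{lem:spiral}, which proves \eqref{eq:chord}.

\emph{Step 5: A growing trajectory.}
Fix a small $\epsilon$. Step 6 imposes one more upper bound on it, which depends only on $c_1$, $c_2$ and the $k_i$.

Replace $\alpha$ by $\alpha+\delta$. The signals of the profile depend polynomially on $\delta$. For small $\delta>0$ we still have $a_i>0$, and we now have a periodic trajectory with $\sigma_i=(\alpha+\delta)a_i>0$. Its period $t_*$ is continuous in $z$. Fix $\delta$, and replace $\xi(t)$ by $e^{\nu t}\xi(t)$ with $\nu>0$ small. The new trajectory satisfies \eqref{eq:grow} with $\Lambda=e^{\nu t_*}$.

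Over one period, both perturbations of the signals are arbitrarily small in $C^1$, uniformly in $z$. Hence $\sigma_i>0$ persists. So do \eqref{eq:size} over one period and \eqref{eq:chord}, with constants $c_1/2$ and $2c_2$.

For $i\in\mathcal I$, define
\[
W_i(t)=\sqrt\epsilon+\int_0^tw_i^T\dot y_i,\qquad
\Phi_i(z)=\frac{W_i(t_*)-\Lambda^2\sqrt\epsilon}{\epsilon^2}.
\]
At $\delta=0$, \eqref{eq:work} gives $\oint b_i\,dr=\epsilon^2(z_i+O(\epsilon))$. Thus $|\Phi(z)-z|\le z_0$ on $\mathcal Z$ if $\epsilon$, $\delta$ and $\nu$ are chosen small in this order. By Brouwer's theorem, $z\mapsto z-\Phi(z)$ has a fixed point in $\mathcal Z$. For this $z$ we have $W_i(t_*)=\Lambda^2W_i(0)$, and hence $W_i(t+t_*)=\Lambda^2W_i(t)$ for all $t$.

\emph{Step 6: The nonlinearities.}
By \eqref{eq:chord}, the periodic function $\vartheta_i$ embeds the circle. Since $\Lambda>1$, $y_i$ is an injective immersion of $\R$. For $i\notin\mathcal I$, part 1) of Lemma \ref{lem:interp} gives $\varphi_i$.

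For $i\in\mathcal I$, the function $\psi_i=W_i/|y_i|^2$ is periodic. We regard it as a function on the curve $\vartheta_i$. Over one period, \eqref{eq:size} gives $W_i'=O(\epsilon^2)$, and so $W_i=\sqrt\epsilon+O(\epsilon)$ and $\psi_i'=O(\epsilon^{3/2})$. Thus $\psi_i$ lies between two positive constant multiples of $\sqrt\epsilon$. By \eqref{eq:chord}, its Lipschitz constant on the curve is $O(\sqrt\epsilon)$.

Extend $\psi_i$ to the sphere with the same bounds and Lipschitz constant \cite{mcshane1934}, and mollify. In a tube of sufficiently small radius $\varrho$ around the curve, blend the result with the value of $\psi_i$ at the nearest point of the curve, using a cutoff with gradient $O(1/\varrho)$. The two functions differ there by $O(\varrho\sqrt\epsilon)$. We obtain a smooth extension with the same bounds and with gradient $O(\sqrt\epsilon)$.

Put $F_i^0(y_i)=|y_i|^2\psi_i(y_i/|y_i|)$ for all $y_i\neq0$. Then
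\[
y_i^T\nabla F_i^0\ge c_3\sqrt\epsilon\,|y_i|^2,\qquad|\nabla F_i^0|^2\le c_4\epsilon|y_i|^2,
\]
where $c_3,c_4>0$ depend only on $c_1,c_2$. Hence $\sigma_i(\nabla F_i^0,y_i)>0$ if $\epsilon$ was chosen small enough. Along the trajectory, $F_i^0(y_i(t))=W_i(t)$. Part 2) of Lemma \ref{lem:interp} now gives a gradient $\varphi_i$.

The growing trajectory is therefore a solution of \eqref{eq:loop} for an admissible nonlinearity.
\end{proof}

\begin{remark}
By the KYP lemma, \eqref{eq:popov} is a linear matrix inequality in $(X,T,Q)$. It can be normalized either by $\operatorname{tr}T=1$, or by $T=0$ and $\operatorname{tr}Q=1$. Under the hypotheses of Theorem \ref{thm:popov}, absolute stability is thus decided by two semidefinite feasibility problems. It is always certified by a Lyapunov function of the form \eqref{eq:V}.
\end{remark}

The definition of NI systems in \cite{mabrok2011} allows a nonsymmetric residue at the origin, as occurs with gyroscopic forces. In this case, the NI property itself is the exact condition, however narrow the sector.

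\begin{corollary}
Let $N=1$, $\mathcal I=\{1\}$ and $m\ge3$. Suppose that $R+R^T>0$ and $R\ne R^T$. For every $k_1\in(0,\infty]$, the loop is absolutely stable if and only if $G(s)$ is NI.
\end{corollary}

\begin{proof}
Multiplying \eqref{eq:popov} by $\omega$ and letting $\omega\to0$ gives $j\tau_1(R^T-R)\ge0$. Hence $\tau_1=0$, and then $q_1>0$. Thus \eqref{eq:popov} is the NI inequality, and Theorem \ref{thm:popov} applies.
\end{proof}

Finally, the dimension hypothesis is sharp. The proof is given in the next section.

\begin{theorem}\label{thm:sharp}
Let $N=1$ and $m\in\{1,2\}$. There are a stable plant with $R=R^T>0$ and a bound $k$ such that \eqref{eq:popov} has no nonzero solution $(T,Q)$ with $T\geq0$, although the loop is globally exponentially stable for every admissible nonlinearity, gradient or not, and for every admissible gain.
\end{theorem}

\section{Illustrative Examples}
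\label{sec:ex}

Throughout this section $N=1$, and the block index is omitted.

\subsection{One and two channels}

Both examples have the form
\[
I+G(s)=R/s+Z(s),\quad \He Z(j\omega)=\Psi(j\omega)^*\Psi(j\omega).
\]

For $m=1$, let $R=1/8$, put $\zeta=(1-s)/(1+s)$, and take
\[
Z=\frac{2-3\zeta+2\zeta^2-\zeta^3}{8},\qquad\Psi=\frac{s(s^2+1)}{(s+1)^3}.
\]
Here $Z(0)=0$ and $1+G(j)=j/8$. As $\omega\to0$ and at $\omega=1$, condition \eqref{eq:popov} reads $\tau(1/k-1)\pm q/8\ge0$. For $k>1$, this forces $\tau=q=0$.

For $m=2$, let $R=\diag(\frac12,\frac32)$ and $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, and take
\begin{align*}
Z&=I+2J\big((s+1)I-2J\big)^{-1},\\
\Psi&=(sI-J)\big((s+1)I-2J\big)^{-1}.
\end{align*}
The vector $v=(1,-j)^T/\sqrt2$ satisfies $Jv=jv$ and $(I+G(j))v=j(I-R)v$. Also,
\[
v^*(I-R)v=0,\qquad v^T(I-R)v=\tfrac12 .
\]
Evaluating \eqref{eq:popov} on $v$ at $\omega=1$ gives $\tau(1/k-1)\ge0$. Thus $\tau=0$ if $k>1$. Evaluating it on $v$ as $\omega\to0$ and at $\omega=2$ then gives $q\ge0$ and $-3q\ge0$. Again $\tau=q=0$.

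We now show that both loops are stable for some $k>1$. In each case, $Z$ and $\Psi$ have minimal realizations with a common stable state equation $\dot x_0=A_0x_0+B_0w$. Their outputs are $w+C_0x_0$ and $\ell=w+L_0x_0$. Thus $y=x_1-C_0x_0$, where $\dot x_1=-Rw$. Let $X_0>0$ solve $A_0^TX_0+X_0A_0=-L_0^TL_0$. The identity $\He Z=\Psi^*\Psi$ gives $C_0=2L_0+2B_0^TX_0$. Hence $V=\frac12x_1^TR^{-1}x_1+x_0^TX_0x_0$ satisfies
\[
\dot V=-\sigma^1-|\ell|^2,\qquad\sigma^1=w^T(y-w).
\]

We claim that there is a $c$ such that all trajectories of the linear part satisfy
\begin{equation}\label{eq:obs}
\int_0^1|w|^2\le c\int_0^1\big(|\sigma^1|+|\ell|^2\big).
\end{equation}
Otherwise, there is a sequence with $\|w\|_{L^2}=1$, $\sigma^1\to0$ in $L^1$ and $\ell\to0$ in $L^2$. Observability of $(L_0,A_0)$ bounds $x_0(0)$. Since $\dot x_0=(A_0-B_0L_0)x_0+B_0\ell$, a subsequence of $x_0$ converges uniformly. Then $w$ converges in $L^2$ to a nonzero input of the zero dynamics of $\Psi$. This limit is $c_0+\re(c_1e^{jt})$ for $m=1$, and $\re(c_1ve^{jt})$ for $m=2$.

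If $x_1(0)$ were unbounded, division by $|x_1(0)|$ would show that the limit input is orthogonal to a fixed nonzero vector. This is impossible. We may therefore pass to a limit trajectory with $w^T(y-w)\equiv0$. For $m=1$,
\[
y-w=\text{const}-c_0t/8-\re(jc_1e^{jt})/8 ,
\]
so both factors are nonzero analytic functions. For $m=2$, the second harmonic of $w^T(y-w)$ is $-\frac14\re(jc_1^2e^{2jt})$, which is nonzero. Both cases are contradictory, and \eqref{eq:obs} follows.

Choose $k>1$ so that $\eta=1-1/k\le1/(3c)$. In an admissible loop, $\sigma=\sigma^1+\eta|w|^2\ge0$, so $|\sigma^1|\le\sigma+\eta|w|^2$. By \eqref{eq:obs}, $\eta\int|w|^2\le\frac12\int(\sigma+|\ell|^2)$ on every unit interval. Therefore
\[
V(t+1)-V(t)\le-\tfrac12\int_t^{t+1}\sigma .
\]
Growth within a unit interval is bounded, since $|w|$ is at most a constant times $|y|$. Exponential stability follows as in Lemma \ref{lem:suff}. This proves Theorem \ref{thm:sharp}.

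\subsection{Three channels}

Append an uncoupled integrator to the two-channel example, so that the linear part becomes $\diag(G(s),1/s)$, and let the nonlinearity act on all three channels. The Popov condition holds for $k\le1$ and fails for $k>1$. By Theorem \ref{thm:popov}, the loop is now absolutely stable exactly when $k\le1$, with or without the gradient restriction.

As a last example, take
\[
G(s)=\diag\Big(\frac1{s(s+1)},\frac1s,\frac1s\Big),
\]
whose first entry is the example of \cite{mabrok2011}. This system is NI, so it is absolutely stable for gradient nonlinearities in every sector. On the other hand, $\He G(j\omega)=\diag(-1/(1+\omega^2),0,0)$. By Theorem \ref{thm:circle}, it tolerates all nonlinearities in the sector, or all time-varying symmetric gains, exactly when $k\le1$.

\section{Conclusion}
\label{sec:concl}

For a stable plant under integral control, with nonlinearities in sectors $(0,k_i)$ that each act on at least three channels, two classical tests have been shown to be exact. The scaled circle criterion is exact for a nonsingular irreducible DC gain. The Popov criterion is exact for an irreducible plant whose DC gain is block diagonal with a positive definite symmetric part. The NI property is the exact condition in two special cases: unrestricted integrator gains, and a single gradient nonlinearity with a nonsymmetric residue. Three channels is the smallest number for which these results hold. The proofs do not cover several gradient nonlinearities that are coupled at DC, double poles at the origin, or monotone nonlinearities.

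\end{document}
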